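# From Unpredictability to Emergence: Epiplexity of Life and Other Cellular Automata under One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a simple rule force a computationally bounded observer to use a large model? Which rules can? Finzi et al. (2026) call such systems *epiplexity-emergent* and leave open whether Conway's Game of Life, or any system, is one. We assume, as they do, one-way functions secure against non-uniform adversaries, and we take observers to be multitape Turing machines.

We prove that Life is emergent, with a gap of the largest possible order. On $n$-cell tori whose side is divisible by a fixed constant, an engineered initial distribution of epiplexity $O(1)$ evolves, in exponentially many steps, to a state of conditional epiplexity $\Theta(n)$. This holds at every time budget from $n^{1+\gamma}$ to $n^{2-\gamma}$, for any fixed small $\gamma>0$. A purpose-built one-dimensional automaton does the same from uniformly random states. Under an additional derandomization hypothesis, Life needs only polynomially many steps, starting from epiplexity $O(\log n)$.

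We then treat every binary cellular automaton, run for a number of steps that is small relative to its side. Among initial distributions indistinguishable from uniform, the largest attainable epiplexity equals the total time-bounded information under the uniform distribution, up to $o(n)$ bits and polylogarithmic factors in time. In this regime, the capacity for linear emergence is equivalent to linear unpredictability.

## 1 Introduction

An observer who can afford to simulate a cellular automaton needs to know only its rule. An observer who cannot may need to know much more. Finzi et al. (2026) make this idea precise through *epiplexity*, the length of the model in the best time-bounded two-part code. They call a system emergent if two observers with different budgets need models of similar size for one step, while the weaker observer needs an unboundedly larger model for many steps.

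Emergence is central to their argument that a learner can extract more structure than the generating process contains. Their motivating example is the Game of Life, for which they expect a proof to be difficult. Their evidence that any emergent system exists is experimental, and their lower bound on epiplexity, for unrestricted random variables, is $\Omega(\log n)$.

The natural argument is that a weak observer must store a catalogue of objects and their collisions. This argument has a gap. A constant-size model can average over all catalogues and pay for the right one as noise, at nearly the same total cost. A proof must exclude every efficient substitute for that average. Moreover, if the structure is to be created by the dynamics, an automaton with $n$ cells must defeat observers who have more than $n$ bits of memory.

Assuming one-way functions, we answer three questions.

**Question 1: Is Life emergent?** Yes, on tori of suitable sides and with a gap of $\Theta(n)$ bits (Theorem 1). The initial distribution is engineered but has constant epiplexity, so the dynamics create the structure. The run is exponentially long and the weak observer is subquadratic. A derandomization hypothesis gives a polynomial run against any fixed polynomial budget, with logarithmic initial epiplexity (Theorem 3).

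**Question 2: Can structure emerge from pure noise?** Yes. One nearest-neighbor automaton, with fixed boundary, has a linear gap from uniformly random states after exponentially many steps (Theorem 2).

**Question 3: Which rules are emergent?** For runs that are short relative to the side of the board, a rule has a linear gap from some random-looking initial distribution exactly when its evolution from uniform states is linearly unpredictable (Corollary 6). No universality is needed. Apart from lower-order terms, every bit of time-bounded entropy can be converted to a bit of epiplexity (Theorem 5).

Section 2 fixes definitions. Section 3 answers the first two questions and Section 4 the third. All proofs are in Appendix A.

## 2 Background

### 2.1 What Does It Mean for a System to Be Emergent?

Logarithms are binary, $U_n$ is uniform on $\{0,1\}^n$, and $\tilde O$ hides polylogarithmic factors. A *$T$-time model* is a program $P$ that, given $x$, can sample from a distribution $P(\cdot\mid x)$ and evaluate its probabilities exactly, each within $T(n)$ steps.

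**Definition (Epiplexity; Finzi et al., 2026).** The *cost* of $P$ on $(X,Y)$ is
$$|P|+\mathbb E\log\frac1{P(Y\mid X)}.$$
Its minimum over $T$-time models is $\mathrm{MDL}_T(Y\mid X)$. For the shortest minimizer, the first term is the epiplexity $\mathrm S_T(Y\mid X)$ and the second is the time-bounded entropy $\mathrm H_T(Y\mid X)$.

Unconditional versions omit $X$. Models also receive $n$ and, for $k$-step prediction, $k$. We suppress both in the notation. At our budgets the uniform model is available, so epiplexity never exceeds $n+O(1)$.

**Definition (Emergence; Finzi et al., 2026).** A computable family of maps $\Phi$ on $\{0,1\}^n$, with initial states $X$, is *epiplexity-emergent* if there are budgets $T_1=o(T_2)$ and a schedule $k(n)$ for which
$$\mathrm S_{T_1}(\Phi(X)\mid X)-\mathrm S_{T_2}(\Phi(X)\mid X)\ \text{ is bounded},$$
$$\mathrm S_{T_1}(\Phi^k(X)\mid X)-\mathrm S_{T_2}(\Phi^k(X)\mid X)\to\infty .$$

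We call the second difference the *gap*. The source writes $\Theta(1)$ for the first, which we read as "bounded", in line with its accompanying explanation. Limits are taken along the board sizes under consideration.

### 2.2 Machines and Assumptions

We use a prefix-free universal multitape machine $\mathcal U$ with the usual efficiency (Hennie and Stearns, 1966). A fixed multitape machine with a stored parameter $w$ has a program of length $|w|+O(\log(|w|+2))$. This program turns $t\ge |w|$ steps into $O(t\log t)$ steps.

Write $T^{[j]}=T\lceil\log n\rceil^{2j}$. For polynomially bounded $T\ge n$ and large $n$, a machine that runs in time $O(T)$ thus becomes a $T^{[1]}$-time program. Such a machine may call $\mathcal U$ as a subroutine.

Our one-way functions are secure against polynomial-size circuits. They yield pseudorandom generators and pseudorandom functions with the same kind of security (Håstad et al., 1999; Goldreich et al., 1986). We use two further results.

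**Fact A (Intrinsic universality of Life; Durand and Róka, 1999, in the formulation of Ollinger, 2009).** For every two-dimensional cellular automaton $\Psi$ there are positive integers $a_1,a_2,p$, a translation $\mathrm{sh}$, and an injective map $\iota$ from the states of $\Psi$ to binary $a_1\times a_2$ blocks such that, applying $\iota$ cell by cell,
$$\mathrm{Life}^p\circ\iota=\mathrm{sh}\circ\iota\circ\Psi .$$

**Fact B (Williams, 2025).** For multitape machines and $t(n)\ge n$, $\ \mathrm{TIME}[t]\subseteq\mathrm{SPACE}[\sqrt{t\log t}\,]$.

Throughout, $\gamma\in(0,1/2)$ is an arbitrary fixed rational and $n$ is sufficiently large. Constants and constructions may depend on $\gamma$.

## 3 Creating Structure with Local Rules

### 3.1 The Game of Life Is Emergent

**Theorem 1.** *Assume one-way functions. There is an integer $a$ with the following property. Let $\Phi$ be Life on the $N\times N$ torus, where $a$ divides $N$ and $n=N^2$. There are an initial distribution $X$ and a schedule $k=2^{O(n)}$ such that, whenever $n^{1+\gamma}\le T\le n^{2-\gamma}$:*

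1. *$\mathrm S_T(X)=O(1)$ and $\mathrm S_T(\Phi(X)\mid X)=O(1)$.*
2. *$\mathrm S_T(\Phi^k(X)\mid X)=n/(2a)+o(n)$ and $\mathrm H_T(\Phi^k(X)\mid X)=o(n)$.*
3. *Every $T$-time model of $\Phi^k(X)$ given $X$ whose cost is within $n/(5a)$ of optimal has length at least $n/(2a)-o(n)$.*

*At budget $T_2=4^n$, both conditional epiplexities are $O(1)$. Hence $(\Phi,X)$ is epiplexity-emergent with gap $\Theta(n)$.*

Proof: see Appendix A.3.

By part 3, the result does not depend on how ties are broken or on small differences between programming languages. Short models lose by a linear number of bits.

The initial state encodes a fixed machine and some random bits. The machine searches for a long key whose pseudorandom outputs no appreciably shorter program can recognize. It then writes one such output, selected by the random bits, and erases its work. A strong observer repeats the search, while a weak observer must store about as many bits as the key contains.

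The search has to simulate observers whose memory exceeds the board. Fact B makes this possible, and it is the source of the exponent $2$.

### 3.2 Emergence from Uniform Noise

Life needs a prepared layout in Theorem 1. A suitably chosen rule can prepare its own.

**Theorem 2.** *Assume one-way functions. There is a nearest-neighbor cellular automaton $\Phi$ with $2^s$ states, for a constant $s$, with the following property. On a row of $m$ cells with fixed boundary, let $n=sm$, $X=U_n$ and $k=2^{n+1}$. Whenever $n^{1+\gamma}\le T\le n^{2-\gamma}$,*
$$(0.5-o(1))\,m\ \le\ \mathrm S_T(\Phi^k(X)\mid X)\ \le\ 0.52\,m .$$
*The pair $(\Phi,U_n)$ is epiplexity-emergent with gap $\Theta(n)$.*

Proof: see Appendix A.4.

### 3.3 Emergence in Polynomial Time

Almost every key is suitable, so speeding up the search is a derandomization problem.

**Hypothesis D.** For every $c$ there is an algorithm that maps $1^m$ and a seed of $O(\log m)$ bits to $\lfloor m/2\rfloor$ bits, in polynomial time and space $O(m)$, with the following property. For large $m$, every nondeterministic circuit of size $m^c$ that accepts at most half of all strings rejects some output of the algorithm.

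Generators of this kind come from standard hardness–randomness tradeoffs, starting from a linear-space problem that needs SAT-oracle circuits of exponential size (see Klivans and van Melkebeek, 2002). We use only the hypothesis as stated.

**Theorem 3.** *Assume one-way functions and Hypothesis D, and fix an integer $\tau\ge2$. Then Theorem 1 holds throughout $n^{1+\gamma}\le T\le n^\tau$, with $k$ and $T_2$ polynomial in $n$, and with $\mathrm S_T(X)=O(\log n)$ in place of $\mathrm S_T(X)=O(1)$.*

Proof: see Appendix A.5.

### 3.4 Why an Assumption Appears

If counting is fast, the averaging argument from the introduction can be carried out.

**Proposition 4.** *Suppose that, for some $\varepsilon\in(0,1)$, a multitape machine counts the satisfying assignments of size-$s$ circuits in time $O(s^{2-\varepsilon})$. If $\gamma\le\varepsilon/3$, then one constant-size $n^{2-\gamma}$-time model has cost at most $\mathrm{MDL}_{n^{1+\gamma}}(Y\mid X)+O(\log n)$ on every pair of $n$-bit variables, with any $O(n)$ bits of side information.*

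Proof: see Appendix A.6.

This conclusion contradicts parts 2 and 3 of Theorem 1. An unconditional proof of that theorem would therefore give a nearly quadratic time lower bound for counting circuit solutions. We know of no such bound.

## 4 Converting Entropy into Epiplexity

We now take the rule as given and ask how much epiplexity it can display.

Say that $F:\{0,1\}^n\to\{0,1\}^n$ has *bandwidth* $b$ if each $F(x)_i$ depends only on coordinates within cyclic distance $b$ of $i$. There are two main examples.

- On a $d$-dimensional torus of side $N$, listed in row-major order, $k$ steps of a radius-$r$ binary automaton have bandwidth $(rk+1)N^{d-1}$. This is $o(n)$ when $k=o(N)$.
- A dataset of separate $b$-bit states, each evolved for any number of steps, has bandwidth $b$. This is the format of the automaton experiments of Finzi et al.

Call a keyed family $X^\theta$ *random-looking* if, for one uniformly chosen key $\theta$, any polynomial number of independent samples from $X^\theta$ are indistinguishable from independent uniform strings by polynomial-size circuits.

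In this section $F$ has polynomial-size circuits and bandwidth $b$, and $T\ge n^{1+\gamma}$ is polynomially bounded. Put
$$\Delta=b+n^\gamma,\qquad M_T=\mathrm{MDL}_T(F(U_n)\mid U_n).$$

### 4.1 Random-Looking Initial States

**Theorem 5.** *Assume one-way functions.*

1. *For every integer $L=L(n)$ with $2\Delta\le L\le M_{T^{[1]}}-2\Delta$, there is a random-looking family such that, for all but a negligible fraction of keys,*
$$\big|\mathrm S_T(F(X^\theta)\mid X^\theta)-L\big|\le2\Delta,\qquad \mathrm H_T(F(X^\theta)\mid X^\theta)\le2\Delta .$$
2. *Every random-looking family satisfies, for all but a negligible fraction of keys,*
$$\mathrm S_{T^{[1]}}(F(X^\theta)\mid X^\theta)\le M_T+O(\log n).$$

Proof: see Appendix A.7.

Up to the stated errors, the attainable epiplexities fill the interval from zero to the total information under uniform inputs. The construction makes each part of the initial state an encryption of the future of the preceding part. The state then looks uniform, yet a holder of the key can read off almost all of its future.

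**Corollary 6.** *Assume one-way functions. Let $\Phi$ be any binary cellular automaton on the $d$-dimensional torus of side $N$, with $n=N^d$, and let $k=o(N)$. The following are equivalent.*

- *(Unpredictability.) For some $\tau>1$, $\ \mathrm{MDL}_{n^\tau}(\Phi^k(U_n)\mid U_n)=\Omega(n)$.*
- *(Emergence.) For some $\tau>1$ and some random-looking family, $\mathrm S_{n^\tau}(\Phi^k(X^\theta)\mid X^\theta)=\Omega(n)$ for all but a negligible fraction of keys.*

*When they hold, choosing such a key for each $n$ gives an epiplexity-emergent pair with linear gap.*

Proof: see Appendix A.7.

**Chaotic rules have a large capacity for structure.** On random inputs, Finzi et al. measure nearly maximal entropy and almost no epiplexity for Rule 30, and a mixture of the two for Rule 54. If Rule 30 is asymptotically as unpredictable as those measurements suggest, Theorem 5 gives it epiplexity $n-o(n)$ on inputs that look uniform. Its lack of structure would then be a property of the input distribution.

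**Estimators cannot see the conversion.** For any rule satisfying the conditions of Corollary 6, the extreme values of $L$ give two indistinguishable families whose epiplexities differ by $\Omega(n)$. No polynomial-time procedure working from samples can estimate both to within $o(n)$ with high probability. This includes prequential and requential estimates with polynomial training budgets.

### 4.2 Arbitrary Initial States

A rule may be easy on uniform inputs and hard on others. Define the *guessing cost* as we defined MDL, but over programs that need only sample. Let $\Gamma_T(F)$ be the supremum, over all distributions of $X$, of the guessing cost of $F(X)$ given $X$. Similarly, let $\mathrm S^{\max}_T(F)=\sup_X\mathrm S_T(F(X)\mid X)$.

**Theorem 7.** *Assume one-way functions. For $F$ and $T$ as above,*
$$\max\big\{\mathrm S^{\max}_T(F),\ \mathrm S^{\max}_{T^{[2]}}(F)\big\}\ \ge\ \tfrac14\,\Gamma_{T^{[4]}}(F)-O(\Delta).$$

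Proof: see Appendix A.8.

Thus hardness of guessing on any one distribution yields comparable epiplexity on another. Which of the two budgets works may depend on $n$. In the other direction, $\mathrm S_T^{\max}(F)\le\sup_X\mathrm{MDL}_T(F(X)\mid X)$. These bounds need not match, because a sampler may be unable to evaluate its own probabilities.

## 5 Additional Related Work

The definitions and the question about Life are due to Finzi et al. (2026). Noguer i Alonso (2026, Proposition 6.3) argues informally that a pattern library makes model length rise and then fall with compute, without a lower bound against all short programs. Su et al. (2026) use estimated epiplexity to select and generate data.

Bedau (1997) defines weak emergence through the need for simulation, an idea close to computational irreducibility (Wolfram, 2002). Those notions concern prediction time, whereas epiplexity concerns model size. Corollary 6 connects the two. Bennett's (1988) logical depth describes objects that are slow to produce from short descriptions, as our keys are. Aaronson et al. (2014) study the growth of apparent complexity in an automaton. Milovanov and Vereshchagin (2017) study strings without simple polynomial-time statistical explanations.

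Hashing a long key to a short seed, so that no shorter description can replace the key, is an idea from bounded-retrieval and incompressible cryptography (Dziembowski, 2006; Di Crescenzo et al., 2006; Bellare et al., 2016; Fouque et al., 2016). Lemma 8 adapts it. The recursion in Theorem 5 resembles cipher feedback, and its undetectability is in the spirit of provable steganography (Hopper et al., 2002). Our contributions are the creation of such keys within the automaton's own space and the conversion of a general local rule's unpredictability into structure.

## 6 Discussion

Our results exhibit two sources of emergence. In Section 3, a long computation creates structure that the initial distribution lacks. In Section 4, the structure is hidden in the initial distribution, and the difficulty of simulation makes it worth storing. The definition of emergence admits both. Requiring the initial distribution to have a short efficient sampler separates them, and Theorems 1–3 meet that requirement.

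In both cases the structure is cryptographic. We have not shown that catalogues of gliders are optimal models, or that training would find the models we construct. We also do not prove the unpredictability of any particular elementary rule. Whether Life is emergent from exactly uniform states remains open.

## References

- S. Aaronson, S. Carroll, L. Ouellette. Quantifying the rise and fall of complexity in closed systems: the coffee automaton. arXiv:1405.6903, 2014.
- M. Bedau. Weak emergence. *Philosophical Perspectives* 11, 1997.
- M. Bellare, D. Kane, P. Rogaway. Big-key symmetric encryption: resisting key exfiltration. CRYPTO, 2016.
- C. Bennett. Logical depth and physical complexity. In *The Universal Turing Machine*, 1988.
- G. Di Crescenzo, R. Lipton, S. Walfish. Perfectly secure password protocols in the bounded retrieval model. TCC, 2006.
- B. Durand, Zs. Róka. The Game of Life: universality revisited. In *Cellular Automata*, Kluwer, 51–74, 1999.
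- S. Dziembowski. Intrusion-resilience via the bounded-storage model. TCC, 2006.
- M. Finzi, S. Qiu, Y. Jiang, P. Izmailov, J. Z. Kolter, A. G. Wilson. From entropy to epiplexity. arXiv:2601.03220, 2026.
- P.-A. Fouque, P. Karpman, P. Kirchner, B. Minaud. Efficient and provable white-box primitives. ASIACRYPT, 2016.
- O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *JACM*, 1986.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- F. Hennie, R. Stearns. Two-tape simulation of multitape Turing machines. *JACM*, 1966.
- N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. CRYPTO, 2002.
- A. Klivans, D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM J. Comput.*, 2002.
- A. Milovanov, N. Vereshchagin. Stochasticity in algorithmic statistics for polynomial time. CCC, 2017.
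- M. Noguer i Alonso. Financial epiplexity. arXiv:2607.02695, 2026.
- N. Ollinger. Intrinsically universal cellular automata. arXiv:0906.3213, 2009.
- N. Pippenger, M. Fischer. Relations among complexity measures. *JACM*, 1979.
- E. Su, A. Potapczynski, S. Qiu, E. Hughes, A. G. Wilson. Epiplexity guided data selection and generation for out-of-distribution generalization. arXiv:2608.11746, 2026.
- R. Williams. Simulating time with square-root space. STOC, 2025.
- S. Wolfram. *A New Kind of Science*, 2002.

## Appendix Outline

Appendix A.1 constructs the keyed generator used throughout. Appendices A.2–A.6 prove the results of Section 3, and Appendices A.7–A.8 prove those of Section 4. We assume one-way functions everywhere except in A.6.

## Appendix A. Proofs

### A.1 A generator whose key cannot be shortened

Let $m$ be the output length. For a small rational $\delta>0$, let $\lambda$ be the least number of the form $2\cdot3^j$ that is at least $m^\delta$. We use three ingredients:

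- a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^m$, obtained by iterating a generator of stretch one;
- pseudorandom functions $f_\kappa:\{0,1\}^{6\lambda}\to\{0,1\}^\lambda$ with $\lambda$-bit keys $\kappa$;
- the field $\mathbb F$ of size $2^{3\lambda}$, defined by the irreducible polynomial $u^{3\lambda}+u^{3\lambda/2}+1$.

A *key* is a string $\theta=(\kappa,W)$ of total length $L$, where $6\lambda\le L\le m$. Read $W$, padded with zeros, as a polynomial over $\mathbb F$ of degree less than $m$. For $h=(\alpha,\beta)\in\mathbb F^2=\{0,1\}^{6\lambda}$, let $e_h(W)$ be the first $\lambda$ bits of $\beta W(\alpha)$. Define
$$Z_\theta(h)=G\big(e_h(W)\oplus f_\kappa(h)\big).$$

Computing $Z_\theta(h)$ takes time $m\cdot\mathrm{poly}(\lambda)$ and space $O(m)+\mathrm{poly}(\lambda)$. Choose $\delta$ so that these are $O(m^{1+\gamma/2})$ and $O(m)$, and so that $\lambda=O(m^{\gamma/2})$. Below, $h$ is uniform.

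**Lemma 8.** *Let $D(q,h,z,r)\in\{0,\dots,m\}$ be computed by polynomial-size circuits. Let $R$ have any distribution, independent of $h$ and $U_m$. For large $m$, all but a $2^{-\lambda}$ fraction of keys satisfy*
$$\big|\mathbb E\,D(q,h,Z_\theta(h),R)-\mathbb E\,D(q,h,U_m,R)\big|\le\tfrac1{100}$$
*simultaneously for all strings $q$ with $|q|\le L-6\lambda$.*

*Proof.* Distinct polynomials $W,W'$ agree at fewer than $m$ points. At any other point $\alpha$, the product $\beta(W(\alpha)-W'(\alpha))$ is uniform. Hence
$$\Pr_h[e_h(W)=e_h(W')]\le2^{-\lambda}+m2^{-3\lambda}.$$

Let $W$ be uniform on a set $B$ of size at least $2^{3\lambda}$. The collision probability of $(h,e_h(W))$ is then at most $2^{-7\lambda}(1+(m+1)2^{-2\lambda})$. By Cauchy–Schwarz, this pair is within statistical distance $m2^{-\lambda}$ of uniform. For fixed $\kappa$, the same holds for $(h,e_h(W)\oplus f_\kappa(h))$.

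Fix $q$, $\kappa$ and a sign. Let $B$ be the set of $W$ that violate the claimed inequality with that sign. If $|B|\ge2^{3\lambda}$, averaging over $B$ gives
$$\big|\mathbb E\,D(q,h,G(U_\lambda),R)-\mathbb E\,D(q,h,U_m,R)\big|\ge\tfrac1{100}-m^22^{-\lambda}.$$
Write $D=\sum_{j=1}^m\mathbf 1[D\ge j]$ and fix the best values of $j$, $h$ and $R$. This gives a polynomial-size circuit that distinguishes $G$ from uniform with advantage at least $1/(200m)$. For large $m$ no such circuit exists.

So every such set has fewer than $2^{3\lambda}$ elements. Summing over $q$, $\kappa$ and the sign, the number of bad keys is at most
$$2^{L-6\lambda+1}\cdot2^\lambda\cdot2\cdot2^{3\lambda}\le2^{L-\lambda}.\qquad\blacksquare$$

### A.2 Hard keys can be found in linear space

In A.2–A.5, set $L=\lfloor m/2\rfloor$. A *$t$-test* is a string $q$ with $|q|\le L-6\lambda$. It accepts $(h,z)$ if $\mathcal U(q,(h,z))$ outputs $1$ within $t$ steps. Its *advantage* on $\theta$ is the absolute difference between its acceptance probabilities on $(h,Z_\theta(h))$ and on $(h,U_m)$. A key is *$t$-hard* if every $t$-test has advantage at most $1/16$.

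**Lemma 9.** *Let $t=\lfloor m^{2-\gamma/2}\rfloor$. For large $m$, a $t$-hard key exists, and the lexicographically first one is computable from $1^m$ in space $O(m)$.*

*Proof.* Existence follows from Lemma 8, with $D$ the acceptance predicate.

The tuples $(1^m,q,h,z)$ have length $\Theta(m)$, and a clocked simulation decides acceptance in time $O(t\log t)$. By Fact B, acceptance is decidable in space $O(\sqrt t\log t)=o(m)$.

Enumerate $\theta$ and $q$. For each pair, compute both acceptance probabilities exactly by enumerating $h$ and $z$. All strings and counters have $O(m)$ bits, and $Z_\theta(h)$ is computable in space $O(m)$. ∎

Hardness is defined without reference to any automaton. The next lemma transfers it to any efficient encoding, including one with more random bits than the search could enumerate.

**Lemma 10.** *Let $T\ge m^{1+\gamma}$, let $t\ge T\log^2m$ be polynomially bounded, and let $\theta$ be $t$-hard. Let $\rho$ be uniform on $O(m)$ bits, independent of $h$. Suppose that $x(h,\rho)$, $y(h,\rho,z)$ and the model's side information have length $O(m)$, and are computable in time $\tilde O(m)$ with $O(\log m)$ bits of advice. Suppose also that $y$ is injective in $z$. Then, for large $m$, every $T$-time model $Q$ with $|Q|\le L-8\lambda$ satisfies*
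$$\mathbb E\log\frac1{Q\big(y(h,\rho,Z_\theta(h))\mid x(h,\rho)\big)}\ge\frac{3m}4 .$$

*Proof.* Let $A(h,z,\rho)$ accept when $Q(y(h,\rho,z)\mid x(h,\rho))\ge2^{4-m}$. For fixed $h$ and $\rho$, normalization and injectivity imply that $A$ accepts at most a $1/16$ fraction of strings $z$.

Let $G'$ be the generator $G$ with output length $|\rho|$. For each seed $\sigma$, the predicate $(h,z)\mapsto A(h,z,G'(\sigma))$ has a program of length $|Q|+\lambda+O(\log m)\le L-6\lambda$. This program runs in time $O(T\log T)\le t$, so it is a $t$-test. It therefore accepts $(h,Z_\theta(h))$ with probability at most $1/16+1/16=1/8$.

Average over $\sigma$. Since $G'$ fools polynomial-size circuits, including those that contain $\theta$ and $Q$,
$$\Pr_{h,\rho}\big[A(h,Z_\theta(h),\rho)\text{ accepts}\big]\le\tfrac18+o(1).$$
The loss is always nonnegative and exceeds $m-4$ whenever $A$ rejects. Its mean is at least $(7/8-o(1))(m-4)\ge 3m/4$. ∎

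**The machine $\mathcal A$.** By Lemma 9 and a constant enlargement of the alphabet, there is a one-tape machine $\mathcal A$ with the following behavior on a tape of exactly $m$ cells, whose ends it can sense.

Each cell has a read-only input bit $v_i$ and an initially blank work symbol. The head starts on the last cell. The machine finds the key $\theta$ of Lemma 9 and takes $h$ to be the first $6\lambda$ input bits. It halts in a fixed state, with the head on the last cell and the work symbols spelling $Z_\theta(h)$.

### A.3 Proof of Theorem 1

**Construction.** Let $\Psi$ be a two-dimensional automaton whose states contain a tape cell of $\mathcal A$, an optional head state, and pointers to the previous and next tape cells or end marks. When the pointers form a path with one head, $\Psi$ performs one step of $\mathcal A$. It leaves halted configurations fixed.

Apply Fact A to $\Psi$ and put $a=a_1a_2$. The identity in Fact A holds for periodic configurations, and hence on tori. The $N\times N$ Life torus encodes an $(N/a_1)\times(N/a_2)$ torus with $m=n/a$ cells. Lay the tape along its rows in alternating directions. Let $X$ be the image under $\iota$ of the starting configuration with uniform input $v$.

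Since $\iota$ is injective, this torus has at most $2^n$ configurations of $\Psi$. Thus $\mathcal A$ halts within $2^n$ steps. Set $k=pN2^n$. The accumulated translation is a multiple of $N$ and vanishes on the torus. So $\Phi^k(X)$ is exactly the encoded halting configuration.

Write $v=(h,\rho)$. Then $X=x(h,\rho)$ and $\Phi^k(X)=y(h,\rho,Z_\theta(h))$, for maps $x,y$ that satisfy the hypotheses of Lemma 10.

**The constant bounds.** A constant-size program samples and evaluates the distribution of $X$ in time $\tilde O(n)$. Its expected loss is the Shannon entropy of $X$, which no model can improve. Hence $\mathrm S_T(X)=O(1)$.

One step of Life is computable in time $\tilde O(n)$, and $k$ steps in time $2^n\mathrm{poly}(n)\le4^n$. The corresponding constant-size models have zero loss. This proves part 1 and the claims at $T_2$.

**The linear bound.** A model that stores $\theta$ can read $v$ from $X$ and compute the halting configuration within $n^{1+\gamma}$ steps. On malformed inputs it predicts the zero string. Its cost is $L+O(\log n)$.

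For $T\le n^{2-\gamma}$ we have $T\log^2m\le\lfloor m^{2-\gamma/2}\rfloor$. By Lemma 10, every model of length at most $L-8\lambda$ costs at least $3m/4$. This exceeds $L+O(\log n)+m/5$, which proves part 3.

In particular, the optimal model has length between $L-8\lambda$ and $L+O(\log n)$. Its loss is at most $8\lambda+O(\log n)$. This proves part 2. ∎

### A.4 Proof of Theorem 2

A cell consists of a read-only bit and $s-1$ control bits. A constant number of control values are *working* values, each encoding a work symbol of $\mathcal A$ and an optional head state. One further value is the *front*. All remaining values are *fresh*.

Let $\eta$ be the fraction of control values that are not fresh. Their number does not depend on $s$, so we can choose $s$ with $\eta s\le1/100$. Each cell follows the first applicable rule.

1. A fresh leftmost cell becomes a front. So does any cell whose left neighbor is a front.
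2. A front becomes blank. If it is the rightmost cell, it also receives the head in the starting state.
3. Any other cell takes the working value given by the local rule of $\mathcal A$, reading fronts and fresh cells as blanks without a head. Halted heads stay fixed, and conflicts between heads are resolved in a fixed way.

Suppose that the leftmost cell is fresh at time $0$. By induction on $j\le m$, at time $j\ge 1$ cell $j$ is a front and all cells to its left are blanks without a head. At time $m+1$, the row is therefore the starting configuration of $\mathcal A$. No front or fresh value appears again. By time $k=2^{n+1}$, the row is the halting configuration.

Consider the model that stores $\theta$, predicts this configuration if the leftmost cell is fresh, and is uniform otherwise. Its cost is at most
$$L+\eta n+O(\log n)\le0.51m+O(\log n).$$

For the lower bound, condition on each fresh value of the leftmost control in turn. Apply Lemma 10, with $\rho$ consisting of all remaining random bits other than $h$. Every model of length at most $L-8\lambda$ then costs at least $(1-\eta)3m/4>0.74m$. The bounds on $\mathrm S_T$ follow.

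The one-step epiplexities, and the $k$-step epiplexity at $T_2=4^n$, are $O(1)$ by direct simulation. ∎

### A.5 Proof of Theorem 3

Take $t=m^{\tau+1}$. There are at most $2^{2L}$ pairs $(\theta,q)$. By Hoeffding's inequality and a union bound, some fixed list of $O(m)$ pairs $(h,z)$ estimates the advantage of every test on every key to within $1/100$.

Build this list into a nondeterministic circuit of polynomial size. On input $\theta$, the circuit guesses $q$ and accepts if the estimated advantage exceeds $1/32$. It accepts every key that is not $t$-hard. By Lemma 8, it accepts at most a $2^{-\lambda}$ fraction of all keys. Hypothesis D therefore provides a seed of $O(\log m)$ bits whose output is a $t$-hard key.

Fix the last $O(\log m)$ input bits of $\mathcal A$ to this seed. Replace the search in $\mathcal A$ by the algorithm of Hypothesis D. The machine still uses $m$ cells, and now halts within $n^c$ steps for some constant $c$.

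Repeat A.3 with $k=pNn^c$ and a sufficiently large polynomial $T_2$. Lemma 10 permits the seed as advice, and it applies to all $T\le n^\tau$ in our range. The exact model of $X$ stores the seed, so $\mathrm S_T(X)=O(\log n)$. ∎

### A.6 Proof of Proposition 4

Choose a length uniformly from $\{1,\dots,2^{\lceil\log2n\rceil}\}$ and then a uniform string of that length. Run the string as a sampler on $x$ for $n^{1+\gamma}$ steps. Return its output if this is an $n$-bit string, and return $0^n$ otherwise.

For every $n^{1+\gamma}$-time model $P$ with $|P|\le2n$, the resulting distribution satisfies
$$Q(y\mid x)\ge\frac{2^{-|P|}}{4n}\,P(y\mid x).$$
Taking $P$ optimal gives the cost bound.

It remains to evaluate $Q$. Whether given random bits lead to $y$ is decided by a circuit of size $\tilde O(n^{1+\gamma})$, constructible in time $\tilde O(n^{1+\gamma})$ by the standard oblivious simulation (Pippenger and Fischer, 1979). Counting its solutions gives $Q(y\mid x)$ exactly in time $\tilde O(n^{(1+\gamma)(2-\varepsilon)})$. The exponent is less than $2-\gamma$ when $\gamma\le\varepsilon/3$. ∎

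### A.7 Proofs of Theorem 5 and Corollary 6

From now on, use the generator of A.1 with $m=n$. For a $T$-time model $Q$ of length $O(n)$, define the truncated loss
$$\ell_Q(x,y)=\min\{n,\lfloor\log1/Q(y\mid x)\rfloor\}.$$
Extend it to arbitrary strings $q$ by clocking the program and returning $n$ on an invalid answer. One polynomial-size circuit then computes $\ell_q(x,y)$ from $(q,x,y)$.

Let $\tilde Q$ be the equal mixture of $Q$ and the uniform distribution. It is a $T^{[1]}$-time model of length $|Q|+O(\log n)$, and
$$\ell_Q\le\log1/Q,\qquad\log1/\tilde Q\le\ell_Q+2. \tag{1}$$

**The initial distribution.** Put $w=6\lambda+2b+1$. Under the hypothesis of part 1, $w<2\Delta\le L\le n$. Choose $x_1,\dots,x_w$ uniformly. Call the first $6\lambda$ of these bits $h$, and the rest $R$. Given $z\in\{0,1\}^n$, define successively
$$x_j=F(x)_{j-b-1}\oplus z_j,\qquad j=w+1,\dots,n. \tag{2}$$

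The bit $F(x)_{j-b-1}$ depends only on $x_{j-2b-1},\dots,x_{j-1}$, which are already defined. So (2) determines $x$, and a polynomial-size circuit computes it from $(h,R,z)$. If $z$ is uniform and independent of $(h,R)$, then $x$ is uniform. Let $X^\theta$ be the result of taking $z=Z_\theta(h)$, with $|\theta|=L$.

**The family is random-looking.** Consider polynomially many samples with a common uniform key. Replace $f_\kappa$ by a random function. Except with negligible probability, the strings $h$ in the samples are distinct. In that case the seeds given to $G$ are independent and uniform. A hybrid argument now replaces the outputs of $G$ by uniform strings, after which (2) produces independent uniform states.

**A long model.** Store $\theta$ and $b$. Given $x$, read $h$ and compute $z=Z_\theta(h)$. Predict $y_{j-b-1}=x_j\oplus z_j$ for $w<j\le n$, and predict the other $w$ bits uniformly. This is a $T$-time model. By (2), its cost is at most $L+w+O(\log n)$.

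**Short models.** Apply Lemma 8 with $D(q,h,z,R)=\ell_q(x,F(x))$. For all but a $2^{-\lambda}$ fraction of keys, every $T$-time model $Q$ with $|Q|\le L-6\lambda$ has cost at least
$$|Q|+\mathbb E\,\ell_Q(U_n,F(U_n))-1\ \ge\ M_{T^{[1]}}-O(\log n)\ \ge\ L+2\Delta-O(\log n).$$
The first inequality applies (1) and the definition of $M_{T^{[1]}}$ to $\tilde Q$.

Since $w+6\lambda+O(\log n)<2\Delta$, the long model costs less than every such $Q$. Hence
$$L-6\lambda<\mathrm S_T\le L+w+O(\log n),\qquad \mathrm H_T\le w+6\lambda+O(\log n).$$
This proves part 1.

**The upper bound.** Let $Q$ attain $M_T$, and put $\mu=\mathbb E\,\ell_Q(U_n,F(U_n))$. Consider the test that averages $\ell_Q(x,F(x))$ over $n^3$ samples and accepts if the average exceeds $\mu+1$.

By Hoeffding's inequality, it accepts uniform samples with negligible probability. If the mean under $X^\theta$ exceeds $\mu+2$, it accepts samples from $X^\theta$ with probability close to one. In a random-looking family, only a negligible fraction of keys can therefore have such a mean. For all other keys, (1) bounds the cost of $\tilde Q$ by $M_T+O(\log n)$. This proves part 2. ∎

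**Proof of Corollary 6.** Here $F=\Phi^k$ has polynomial-size circuits and $\Delta=o(n)$.

Suppose $M_{n^\tau}=\Omega(n)$. Choose $\gamma<\tau-1$ and $T=n^{1+\gamma}$. Then $M_{T^{[1]}}\ge M_{n^\tau}$, so part 1 with $L=\lfloor M_{n^\tau}/2\rfloor$ gives linear epiplexity.

Conversely, suppose a random-looking family has linear epiplexity at $n^\tau$, and choose $T$ as before. The proof of part 2 bounds its MDL at $T^{[1]}$, and hence at $n^\tau$, by $M_T+O(\log n)$. So $M_T=\Omega(n)$.

Finally, direct simulation gives constant epiplexity for one step at every budget $n^\tau$ with $\tau>1$, and for $k$ steps at budget $n^{\tau+2}$. ∎

### A.8 Proof of Theorem 7

Write $\Gamma=\Gamma_{T^{[4]}}(F)$ and $M=M_{T^{[1]}}$. Since $\Gamma\le n+O(1)$, we may assume $\Delta\le n/100$. The construction in A.7 gives $\mathrm S_T^{\max}(F)\ge M-O(\Delta)$. It suffices to prove
$$\mathrm S^{\max}_{T^{[2]}}(F)\ge\Gamma/2-M-O(\Delta), \tag{3}$$
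because the theorem then follows by averaging the two bounds.

**One half is hard.** Choose a distribution $\nu$ whose guessing cost at $T^{[4]}$ is at least $\Gamma-1$. Take two disjoint cyclic intervals of length $g=\lfloor n/2\rfloor-3b-3\lambda$. The *interior* of an interval consists of the positions whose $b$-neighborhood lies inside it. Only $O(\Delta)$ positions lie outside the two interiors.

Suppose we have two $T^{[3]}$-time samplers, each guessing $F(x)$ on one interior from the bits of $x$ on that interval. Running them independently, and guessing the other bits uniformly, gives a $T^{[4]}$-time sampler for $F(x)$. Its cost is at most the sum of their costs plus $O(\Delta)$. So for one of the intervals, $A$, every such sampler has cost at least $\Gamma/2-O(\Delta)$ under $\nu$.

**The other half carries a message.** Let $A_1$ and $A_2$ extend $A$ by $b$ and $2b$ positions on each side. At least $g+2b+6\lambda$ positions lie outside $A_2$. Among them, reserve $6\lambda$ positions for $h$ and $g+2b$ positions for a message.

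Draw $x_A$ from the marginal of $\nu$. Draw all positions outside $A$ and the message uniformly. From a string $z\in\{0,1\}^n$, take disjoint substrings $z'$ and $z''$ of lengths $g$ and $g+2b$. Let $x'$ be $x$ with $x_A$ replaced by $z'$, and put
$$d=F(x)\oplus F(x').$$
The string $d$ vanishes outside $A_1$ and depends only on $x_{A_2}$ and $z'$. We may therefore define the message to be $d_{A_1}\oplus z''$.

If $z$ is uniform, then $x'$ is uniform. In that case $x$ is also uniform outside $A$, independently of $x_A$. Let $X$ be the result of taking $z=Z_\theta(h)$, with $|\theta|=L$.

Let $Q_0$ attain $M$. Choose $\theta$ to satisfy Lemma 8 for both of the functions $\ell_{Q_0}(x',F(x'))$ and $\ell_q(x,F(x))$, the latter clocked at $T^{[2]}$. Here $R$ consists of $x_A$ and the uniformly drawn bits other than $h$.

**A long model.** Store $\theta$ and $Q_0$. Recover $x'$ and $d$ from $x$, and assign to $y$ the probability $\tilde Q_0(y\oplus d\mid x')$. This takes one call to $Q_0$ and gives a $T^{[2]}$-time model. By (1) and the choice of $\theta$, its cost is at most $L+M+O(\log n)$.

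**Short models.** Let $Q$ be a $T^{[2]}$-time model with $|Q|\le L-6\lambda$. Its cost on $X$ is at least $|Q|+\mathbb E\,\ell_Q(x,F(x))-1$, where the expectation uses uniform $z$.

Consider the sampler that receives $x_A$, fills the other positions uniformly, samples from $\tilde Q$, and keeps the interior of $A$. It runs in time $T^{[3]}$. Its success probability is at least the average of $\tilde Q(F(x)\mid x)$ over the filling. By Jensen's inequality and (1), its cost is at most $|Q|+\mathbb E\,\ell_Q(x,F(x))+O(\log n)$. By the choice of $A$, the model $Q$ thus costs at least $\Gamma/2-O(\Delta)$ on $X$.

Take $L=\lfloor\Gamma/2-M-C\Delta\rfloor$ for a sufficiently large constant $C$. If $L<6\lambda$, then (3) is trivial. Otherwise the long model costs less than every model of length at most $L-6\lambda$. The epiplexity then exceeds $L-6\lambda$, which proves (3). ∎
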